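# MINIMAX RATES FOR ATTAINABLE CORRELATION MATRICES AND ACE-TYPE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Transforming the coordinates of a random vector separately produces a set of attainable correlation matrices. Every ACE-type method optimizes a criterion over this set, which need not be convex. In fixed dimension, and assuming only continuous marginals, we determine how well the set can be estimated. An estimate must lie close to the set, and must come close to every matrix attained by transformations of $\mathbf L^2$ smoothness $s\in(0,1]$ on the quantile scale. The minimax error is $N^{-\alpha+o(1)}$, where $\alpha=\min\{2s/(2-s),1/2\}$.

The underlying rank statistic gives simultaneous upper confidence bounds for the minima of all Lipschitz criteria. For semiconcave criteria having an optimal transformation of smoothness $s$, the exponent improves to $\min\{2s,1/2\}$. This covers principal components and, under a nondegeneracy condition, regression and canonical correlation, and it is sharp for all three. No density, compactness, eigenvalue gap or uniqueness is assumed. The estimates are defined variationally, and no efficient algorithm is claimed.

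*Key words and phrases.* ACE, optimal transformations, minimax rates, ranks, quadratic forms, products of random matrices.

## 1. Introduction

Koyak (1990) placed the ACE method of Breiman and Friedman (1985) and its multivariate relatives in one framework, and proved consistency by making sample moments converge uniformly over a sieve. We ask how accurately a sample can reveal what transformations are able to achieve. The answer requires a method that does not rest on uniform convergence.

### 1.1. Attainable correlation matrices

Let $\mathbf X=(X_1,\dots,X_M)'$ have distribution $F$. Let $\Phi$ be the class of transformations $\phi(\mathbf X)=(\phi_1(X_1),\dots,\phi_M(X_M))'$ whose coordinates have mean 0 and variance 1. Write $U(\phi)$ for the correlation matrix of $\phi(\mathbf X)$, and call
$$\mathbf U(F)=\{U(\phi):\phi\in\Phi\}$$
the *attainable set*. An ACE-type problem specifies a criterion $G(U)=\min_{A\in\mathbf A(U)}\operatorname{trace}A'UA$, where $\mathbf A(U)$ is a set of coefficient matrices. Its optimal value is
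$$\theta(F)=\inf\{G(U):U\in\mathbf U(F)\},\tag{1.1}$$
which is $\zeta^{*2}$ in Koyak's notation. A transformation attaining (1.1) is *optimal*. There are three standard examples.

(i) *Regression.* $G$ is one minus the squared multiple correlation of the first variable with the others.

(ii) *Canonical correlation.* The variables form two groups, and $G=2\sum_{i\le k}(1-\rho_i)$, where $\rho_1,\dots,\rho_k$ are the $k$ largest canonical correlations.

(iii) *Principal components.* $G$ is the sum of the $M-k$ smallest eigenvalues of $U$, where $1\le k<M$.

For $M=2$ the attainable set is an interval, whose endpoints are determined by one eigenvalue, the maximal correlation. For $M\ge3$ the situation is different. Let $X_1,X_2,X_3$ share one fair random sign and have independent uniform absolute values. The attainable matrices are those with $U_{ij}=a_ia_j$ for $i\ne j$, where $|a_j|\le1$. Thus $(U_{12},U_{13},U_{23})$ can be $(1,0,0)$ or $(0,1,0)$, but not their midpoint. The usual convex relaxation, which permits vector-valued $\phi_j$, here yields every correlation matrix. An estimate of $\mathbf U(F)$ must therefore deal with the nonconvex problem itself.

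### 1.2. Assumptions and notation

Throughout, $M\ge2$ is fixed, and we observe $N$ independent copies of $\mathbf X$.

**Assumption.** The marginal distribution functions $F_1,\dots,F_M$ are continuous.

For $f\in\mathbf L^2(0,1)$ put
$$\omega(f,h)^2=\sup_{0<t\le h}\int_0^{1-t}\{f(v+t)-f(v)\}^2\,dv .$$
For $0<s\le1$ and $R\ge4$, let $\Phi_{s,R}$ consist of those $\phi\in\Phi$ for which
$$\omega(\phi_j\circ F_j^{-1},h)\le Rh^s,\qquad 0<h\le1,\quad j=1,\dots,M.\tag{1.2}$$
Let $\mathbf U_{s,R}(F)=\{U(\phi):\phi\in\Phi_{s,R}\}$. The two exponents of this paper are
$$\alpha=\min\Big\{\frac{2s}{2-s},\frac12\Big\},\qquad \beta=\min\Big\{2s,\frac12\Big\}.$$

Let $\mathbf C$ be the set of $M\times M$ correlation matrices, and $\mathbf C_c$ the subset with smallest eigenvalue at least $c$. Distances $d$ in $\mathbf C$ refer to the maximum entry norm $|\cdot|_\infty$. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for operator and $\mathbf L^2$ norms, and $\preceq$ for the semidefinite order.

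An event has *overwhelming probability* if its complement has probability $O(N^{-c})$ for every $c$, uniformly in $F$. Unless otherwise indicated, constants $C$ depend only on $M,s,R$, and sample sizes are sufficiently large.

### 1.3. Earlier work

Corollaries 3.1b and 3.2a of Koyak (1990) give rates for the optimal value, with exponents below $1/2$ and no lower bounds. Burman (1991) obtained rates for the transformations in the regression problem. Fukumizu, Bach and Gretton (2007) proved consistency of kernel canonical correlation. Feizi and Tse (2017) studied example (iii) as an optimization over the attainable set, and proved consistency.

Root-$N$ results are available for an isolated simple eigenvalue [Christensen (2017)]. They are also available for one-step estimates of dependence measures [Dette and Han (2026)], where the usual requirement is that a nuisance function be estimable at rate $o(N^{-1/4})$. For a function of one variable this means $s>1/2$.

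The threshold $s=1/4$ is familiar from quadratic functionals [Bickel and Ritov (1988)]. Below it the classical rate is $N^{-4s/(4s+1)}$, which also holds for the error variance of an untransformed response [see Aronow and Lopatto (2026)]. We know of no earlier minimax result for the attainable set, or for general ACE-type problems. The sources of our techniques are given in Section 5.

## 2. Main results

All of our estimates derive from one statistic, which bounds the distance from a given matrix to the attainable set.

**Theorem 2.1.** *There is a random function $\hat d_N:\mathbf C\to[0,\infty)$, depending only on the coordinatewise ranks of the sample, with the following properties for every $F$ with continuous marginals.*

(i) *With overwhelming probability, $\hat d_N(\Gamma)\ge d(\Gamma,\mathbf U(F))$ for all $\Gamma\in\mathbf C$.*

(ii) *For each $s$ and $R$, with overwhelming probability,*
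$$\hat d_N(\Gamma)\le CN^{-\alpha}(\log N)^5\qquad\text{for all }\Gamma\in\mathbf U_{s,R}(F).$$

**Definition 2.1.** The *loss* of a nonempty set $\hat{\mathbf U}\subset\mathbf C$ is
$$\ell(\hat{\mathbf U},F)=\max\Big\{\sup_{\Gamma\in\hat{\mathbf U}}d(\Gamma,\mathbf U(F)),\ \sup_{\Gamma\in\mathbf U_{s,R}(F)}d(\Gamma,\hat{\mathbf U})\Big\}.$$

The first term penalizes claiming a matrix that is not attainable. The second penalizes missing a matrix that smooth transformations attain. If $\mathbf U_{s,R}(F)$ is dense in $\mathbf U(F)$, the loss is the Hausdorff distance.

**Theorem 2.2.** *For every $M\ge2$, $0<s\le1$ and $R\ge4$,*
$$\inf_{\hat{\mathbf U}}\ \sup_F\ E\,\ell(\hat{\mathbf U},F)=N^{-\alpha+o(1)},$$
*where the infimum is over all estimates and the supremum is over all $F$ with continuous marginals. In particular, the exponent is $1/2$ if and only if $s\ge2/5$.*

The upper bound follows from Theorem 2.1. Take $\hat{\mathbf U}=\{\Gamma:\hat d_N(\Gamma)\le CN^{-\alpha}(\log N)^5\}$, or $\{I\}$ if this set is empty, and note that the loss never exceeds 2. The lower bound is proved in the Appendix.

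**Definition 2.2.** A criterion $G$ on $\mathbf K\subset\mathbf C$ is *$L$-Lipschitz* if $|G(\Gamma)-G(U)|\le L|\Gamma-U|_\infty$ on $\mathbf K$. It is *$L$-semiconcave* if, in addition, for each $U\in\mathbf K$ there is a symmetric matrix $W$ with $\sum_{i,j}|W_{ij}|\le L$ and
$$G(\Gamma)\le G(U)+\operatorname{trace}W(\Gamma-U)+L|\Gamma-U|_\infty^2,\qquad\Gamma\in\mathbf K.\tag{2.1}$$

On a convex set, a minimum of functions with uniformly bounded first and second derivatives is semiconcave. Example (iii) is the minimum of $\operatorname{trace}\Pi U$ over orthogonal projections $\Pi$ of rank $M-k$, so it is semiconcave on all of $\mathbf C$.

Examples (i) and (ii) are semiconcave on $\mathbf C_c$ for each $c>0$. In (i) the minimizing coefficients are bounded there. In (ii) the two blocks of $A$ are $U_{[i]}^{-1/2}O_i$, where the $U_{[i]}$ are the diagonal blocks of $U$ and the $O_i$ have orthonormal columns. Assumption 1 of Koyak (1990) states that $\mathbf U(F)\subset\mathbf C_c$ for some $c>0$.

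For an $L$-Lipschitz criterion on $\mathbf K$, define
$$\hat\theta_N=\inf_{\Gamma\in\mathbf K}\{G(\Gamma)+L\hat d_N(\Gamma)\}.\tag{2.2}$$
This estimate uses $\mathbf K$ and $L$, but not $s$ or $R$.

**Theorem 2.3.** *Fix $s$ and $R$. With overwhelming probability, the following statements hold simultaneously for all $L$, all $\mathbf K\supset\mathbf U(F)$ and all $L$-Lipschitz criteria on $\mathbf K$.*

(i) $\theta(F)\le\hat\theta_N$.

(ii) *If some optimal transformation lies in $\Phi_{s,R}$, then $\hat\theta_N-\theta(F)\le CLN^{-\alpha}(\log N)^5$.*

(iii) *If moreover $G$ is $L$-semiconcave, then $\hat\theta_N-\theta(F)\le CLN^{-\beta}(\log N)^4$.*

**Theorem 2.4.** *Consider any of examples* (i)–(iii), *and let $\epsilon>0$. For large $N$, every estimate of $\theta(F)$ has expected absolute error at least $N^{-\beta-\epsilon}$ at some $F$ having an optimal transformation in $\Phi_{s,R}$. This $F$ can be taken to have uniform marginals, a density between $1/2$ and $3/2$, and $\mathbf U(F)\subset\mathbf C_{1/2}$.*

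**Remark.** A monotone $f$ with $\int|f|^p<\infty$, $p>2$, satisfies $\omega(f,h)=O(h^{1/2-1/p})$. Indeed, truncation at $\pm h^{-1/p}$ changes $f$ by $O(h^{1/2-1/p})$ in norm, and the truncated function has $\omega^2\le4h^{1-2/p}$. Thus, if some optimal transformation is monotone with finite fourth moments, Theorem 2.3(iii) gives the rate $N^{-1/2}$ up to logarithms. Fourth moments are what one ordinarily assumes when the transformation is known.

## 3. Min–max values of quadratic forms

Whether a matrix is nearly attainable is a question about finitely many quadratic inequalities. This section treats such systems in general.

Fix $r\ge1$, and let $r+1\le D\le n^2$. Let $Q_0,\dots,Q_r,H$ be jointly distributed symmetric $D\times D$ matrices such that, for a known $\sigma$,
$$-H\preceq Q_a\preceq H\ \ (0\le a\le r),\qquad \|E(H\otimes H)\|\le\sigma^2,\qquad\|H\|\le\frac{\sigma\sqrt n}{\log n}.\tag{3.1}$$
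Let $\Omega$ be the simplex of probability vectors $w=(w_0,\dots,w_r)$. Put $Q_w=\sum w_aQ_a$ and $\bar Q_w=EQ_w$. From $n$ independent copies $Q^{(1)},\dots,Q^{(n)}$ we wish to estimate
$$V=\min_{|u|=1}\max_a u'\bar Q_au=\min_{|u|=1}\max_{w\in\Omega}u'\bar Q_wu .$$
The minimum and maximum cannot in general be interchanged. Nor does (3.1) make the sample mean of $Q_w$ accurate to order $n^{-1/2}$ in operator norm. In place of the sample mean we use
$$Z_w=(I-\eta Q_w^{(n)})\cdots(I-\eta Q_w^{(1)}),\qquad \hat Q_w=\frac{I-(Z_wZ_w')^{1/(2n)}}{\eta},\qquad\eta=\frac1{\sigma\sqrt n\log n}.\tag{3.2}$$
Each factor is invertible, so $\hat Q_w$ is smooth in $w$. It is not affine in $w$, and this calls for another description of $V$.

**Definition 3.1.** The *section value* of a continuous family $A=(A_w)_{w\in\Omega}$ of symmetric matrices is
$$\mathcal V(A)=\inf_v\max_{w\in\Omega}v(w)'A_wv(w),$$
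where $v$ ranges over continuous maps from $\Omega$ to the unit sphere.

**Theorem 3.1.** *Let $\delta=(2r+3)\sigma n^{-1/2}(\log n)^2$. Under* (3.1),
$$|\mathcal V(\hat Q)-V|\le(4r+1)\delta,$$
*except with probability $O(n^{-c})$ for every $c$. The implied constant depends only on $r$ and $c$.*

The theorem is an immediate consequence of the next three lemmas.

**Lemma 3.1.** $\mathcal V(\bar Q)=V$.

PROOF. Constant maps $v$ show that $\mathcal V(\bar Q)\le V$. For the converse we use the inequality of Fan (1972): if $f$ is continuous on $\Omega\times\Omega$ and concave in its second argument, then some $w^*$ satisfies $\max_yf(w^*,y)\le\max_wf(w,w)$. Apply it to $f(w,y)=v(w)'\bar Q_yv(w)$, and take $u=v(w^*)$. □

Write $\lambda_1\le\lambda_2\le\cdots$ for eigenvalues. When $\lambda_k(A)<\lambda_{k+1}(A)$, let $\mathcal E_k(A)$ be the span of the first $k$ eigenvectors of $A$.

**Definition 3.2.** Two families $A$ and $B$ are *$\delta$-matched* if, for every $w$:

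(a) $|\lambda_k(A_w)-\lambda_k(B_w)|\le\delta$ for $k\le r+1$;

(b) whenever $k\le r$ and both matrices have $\lambda_{k+1}-\lambda_k\ge2\delta$, orthogonal projection from $\mathcal E_k(A_w)$ to $\mathcal E_k(B_w)$ is a bijection.

This relation is symmetric. Condition (b) is very weak, since the two eigenspaces may be almost orthogonal.

**Lemma 3.2.** *If Lipschitz families $A$ and $B$ are $\delta$-matched, then $|\mathcal V(A)-\mathcal V(B)|\le(4r+1)\delta$.*

PROOF. Let $a>\mathcal V(A)$ and $b=a+(4r+1)\delta$. By symmetry it suffices to show that $\mathcal V(B)\le b$. By uniform approximation there is a Lipschitz map $v$ into the unit sphere with $v(w)'A_wv(w)<a$ for all $w$. Put
$$y(w)=(aI-A_w)_+v(w),\qquad T_w=(bI-B_w)_+,$$
where $(\cdot)_+$ denotes the positive part of a symmetric matrix. Both are Lipschitz in $w$, and $y$ never vanishes. We shall find a fixed vector $z$ such that $T_w(y(w)+z)$ never vanishes. After normalization, this is a continuous unit vector in the range of $T_w$, which gives $\mathcal V(B)\le b$.

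Consider first the compact set $\Omega_0=\{w:\lambda_{r+1}(A_w)\ge a+4r\delta\}$. For $w\in\Omega_0$, at most $r-1$ eigenvalues of $A_w$ lie in $[a,a+4r\delta)$, because $\lambda_1(A_w)<a$. Hence one of the $r$ intervals $[a+4i\delta,a+4(i+1)\delta)$, $0\le i<r$, contains no eigenvalue. Let $k$ be the number of eigenvalues to its left. Then $1\le k\le r$ and $y(w)\in\mathcal E_k(A_w)$.

By (a), the $k$th gap of $B_w$ is at least $2\delta$, and $\lambda_k(B_w)<b$. By (b), $T_wy(w)\ne0$. Compactness now shows that $T_w(y(w)+z)\ne0$ on $\Omega_0$ for all sufficiently small $z$.

Outside $\Omega_0$, (a) shows that $T_w$ has rank at least $r+1$. Let $\Omega_j$, $j\ge1$, be the set on which $T_w$ has at least $r+1$ eigenvalues exceeding $1/j$. Since $\Omega$ has dimension $r$, the set $\Omega_j$ contains an $\varepsilon$-net of $O(\varepsilon^{-r})$ points.

If $|z|\le1$ and $T_w(y(w)+z)=0$ for some $w\in\Omega_j$, then $|T_g(y(g)+z)|=O(\varepsilon)$ at some net point $g$. For each $g$, this confines $z$ to a set of volume $O(\varepsilon^{r+1})$. Letting $\varepsilon\to0$ shows that such $z$ form a null set. Take a small $z$ outside the union over $j$ of these null sets. □

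**Lemma 3.3.** *With $\delta$ and the exceptional probability as in Theorem 3.1, $\bar Q$ and $\hat Q$ are $\delta$-matched.*

The proof is in the Appendix.

## 4. Construction of the estimate

### 4.1. A weighted sieve of step functions

Since only ranks will be used, we may assume that the marginals are uniform. Let $n=\lfloor N/2\rfloor$, and define $J$ by $2^J\le n/(\log n)^2<2^{J+1}$.

The first $n$ observations define nested partitions of each coordinate axis into half-open cells. At level $l\le J$, cut at the order statistics of ranks $\lfloor kn2^{-l}\rfloor$, $0<k<2^l$. At level $J+1$, cut at all $n$ observations.

A level-$J$ cell is a union of $k$ uniform spacings, where $|k-n2^{-J}|\le2$. By the binomial Chernoff bound, its length lies in $[2^{-J-1},2^{-J+1}]$ except with probability $2\exp\{-c(\log n)^2\}$, for an absolute $c>0$. Thus, with overwhelming probability,
$$2^{-l-1}\le|I|\le2^{-l+1}\quad\text{for every cell }I\text{ of every level }l\le J.\tag{4.1}$$
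In this section we condition on the first $n$ observations and assume (4.1).

Let $u$ have a coordinate $u_0$, and a coordinate $u_{j,l,I}$ for each variable $j$, level $l$ and cell $I$. Its dimension $D$ is at most $n^2$. Put $\psi_0^u=u_0$ and
$$\psi_j^u(x_j)=(J+2)^{-1/2}\sum_{l=0}^{J+1}2^{l/4}\sum_Iu_{j,l,I}1_I(x_j),\qquad j=1,\dots,M.\tag{4.2}$$
Write $\psi_j^u=b_j(\mathbf x)'u$, and set $H_0=\sum_{j=0}^Mb_j(\mathbf X)b_j(\mathbf X)'$. The weights $2^{l/4}$ are chosen for the following bound, which holds whatever the dependence among the coordinates.

**Lemma 4.1.** $\|E(H_0\otimes H_0)\|\le4$ *and* $\|H_0\|\le2\sqrt n/\log n$.

PROOF. Let $K_j(\mathbf x,\mathbf y)=b_j(\mathbf x)'b_j(\mathbf y)$. Then $K_0=1$. For $j\ge1$, $K_j$ is the average over $l$ of $2^{l/2}1\{x_j,y_j\text{ share a level-}l\text{ cell}\}$. Every level-$l$ cell, $l\le J+1$, has length at most $2^{2-l}$. Hence $\|K_j(\mathbf x,\cdot)\|\le2$ for every $\mathbf x$.

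The $b_j$ occupy orthogonal blocks of coordinates. Therefore $\|H_0\|=\max_j|b_j|^2\le2^{(J+1)/2}$, and $E(H_0\otimes H_0)$ is the direct sum of the matrices $E[(b_i\otimes b_j)(b_i\otimes b_j)']$. Each of these has the same norm as the integral operator on $\mathbf L^2(F)$ with the nonnegative symmetric kernel $K_iK_j$. By the Schur test and the Cauchy–Schwarz inequality, that norm is at most $\sup_{\mathbf x}\int K_iK_j\,dF(\mathbf y)\le4$. □

### 4.2. An oracle inequality

Extend $\Gamma\in\mathbf C$ by $\Gamma_{00}=1$ and $\Gamma_{0j}=0$ for $j\ge1$. When $u_0=1$, put
$$e(u,\Gamma)=\max_{0\le i\le j\le M}|E\psi_i^u\psi_j^u-\Gamma_{ij}|.$$
For $0<\Delta\le1$, consider the $r+1=(M+1)(M+2)$ random quadratic forms
$$\pm(\psi_i^u\psi_j^u-\Gamma_{ij}u_0^2)-\Delta u_0^2,\qquad0\le i\le j\le M.\tag{4.3}$$
By Lemma 4.1 they satisfy (3.1) with $H=3H_0$ and $\sigma=6$. Let $V(\Gamma,\Delta)$ be their min–max value, and let $\hat V(\Gamma,\Delta)$ be its estimate from Theorem 3.1, based on the next $n$ observations. The error bound of that theorem is
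$$\kappa=6(4r+1)(2r+3)n^{-1/2}(\log n)^2 .$$

Fix a $1/n$-net $\mathcal N$ of $\mathbf C$ with polynomially many points. For $\Gamma\in\mathcal N$, let $\hat\Delta(\Gamma)$ be the least $\Delta\in\{1/n,2/n,\dots,1\}$ with $\hat V(\Gamma,\Delta)<-\kappa$, or 1 if there is none. Define
$$\hat d_N(\Gamma)=\min_{\Gamma^*\in\mathcal N}\{|\Gamma-\Gamma^*|_\infty+8\hat\Delta(\Gamma^*)\},\qquad\Gamma\in\mathbf C.\tag{4.4}$$
This function is 1-Lipschitz. It is measurable because it depends only on ranks.

**Theorem 4.1.** *With overwhelming probability, for all $\Gamma\in\mathbf C$,*
$$d(\Gamma,\mathbf U(F))\le\hat d_N(\Gamma)\le\inf_{u:\,u_0=1}\{8e(u,\Gamma)+33\kappa|u|^2\}.$$

PROOF. By Theorem 3.1 and a union bound, we may assume $|\hat V-V|\le\kappa$ for every pair $(\Gamma,\Delta)$ that is used. The largest expectation of the forms (4.3) is nonnegative when $u_0=0$, and equals $e(u,\Gamma)-\Delta$ when $u_0=1$.

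Let $\Gamma\in\mathcal N$ and $\Delta=\hat\Delta(\Gamma)$. If $\Delta\ge1/4$, then $d(\Gamma,\mathbf U(F))\le2\le8\Delta$. Otherwise $V(\Gamma,\Delta)<0$, so $e(u,\Gamma)<\Delta$ for some $u$ with $u_0=1$. The covariance matrix of $(\psi^u_1,\dots,\psi^u_M)$ is then within $2\Delta$ of $\Gamma$. Standardizing changes its entries by at most $2\Delta$, so $d(\Gamma,\mathbf U(F))\le4\Delta$. The left inequality now follows from (4.4).

Next fix $\Gamma\in\mathcal N$ and $u$ with $u_0=1$. Let $\Delta$ be the least multiple of $1/n$ exceeding $e(u,\Gamma)+2\kappa|u|^2$. If $\Delta\le1$, then $V(\Gamma,\Delta)<-2\kappa$, so $\hat V(\Gamma,\Delta)<-\kappa$. Whether or not $\Delta\le1$, it follows that
$$\hat\Delta(\Gamma)\le\Delta\le e(u,\Gamma)+3\kappa|u|^2 .$$
For a general $\Gamma$, passing to the nearest net point adds at most $9/n\le9\kappa|u|^2$ to the bound on (4.4). □

This proves Theorem 2.1(i).

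### 4.3. Approximation

Let $P_l$ denote averaging over level-$l$ cells, and let $f$ be a coordinate of some $\phi\in\Phi_{s,R}$. For $l\le J$, put $h=\min(1,2^{1-l})$. Then (4.1) gives
$$\|f-P_lf\|^2=\sum_I\frac1{2|I|}\iint_{I\times I}\{f(v)-f(y)\}^2\,dv\,dy\le2^{l+1}h\,\omega(f,h)^2\le16R^22^{-2ls}.\tag{4.5}$$
Since $P_0f=0$, we have $P_Jf=\sum_{l=1}^J(P_l-P_{l-1})f$. The $l$th term has norm at most $8R2^{-ls}$. Representing it at level $l$ of (4.2) contributes at most $2(J+2)2^{l/2}(8R2^{-ls})^2$ to $|u|^2$. Thus $(P_J\phi_1,\dots,P_J\phi_M)$ has a coefficient vector with $u_0=1$ and
$$\kappa|u|^2\le Cn^{-\beta}(\log n)^4.\tag{4.6}$$

Averaging alone does not prove Theorem 2.1(ii), since it controls the correlations only to order $2^{-Js}$. In the Appendix we correct it, using the randomness of the cuts at level $J+1$. Informally, a component of frequency $m>n$ may be omitted at a cost of $m^{-s}$, or imitated by a random step function at a cost of $m^{2-2s}/n^2$. These costs agree at $m=n^{2/(2-s)}$, which explains the exponent $\alpha$.

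PROOF OF THEOREM 2.3. Parts (i) and (ii) follow directly from Theorem 2.1 and (2.2).

For (iii), let $\phi^*\in\Phi_{s,R}$ be optimal. Take any $\phi\in\Phi$, and put $\varrho=\max_j\|\phi_j-\phi_j^*\|$. Write $\phi_j=c_j\phi_j^*+h_j$ with $h_j\perp\phi_j^*$, so that $0\le1-c_j\le\varrho^2/2$ and $\|h_j\|\le\varrho$. The reflected transformation $\tilde\phi_j=c_j\phi_j^*-h_j$ also belongs to $\Phi$. Both $U(\phi)$ and $U(\tilde\phi)$ are within $2\varrho$ of $U^*=U(\phi^*)$, and
$$|\{U(\phi)+U(\tilde\phi)-2U^*\}_{ij}|=2|(c_ic_j-1)U^*_{ij}+Eh_ih_j|\le4\varrho^2 .$$
Apply (2.1) at $U^*$ to both matrices and add. Since $G(U(\tilde\phi))\ge\theta(F)$, we obtain
$$G(U(\phi))\le\theta(F)+12L\varrho^2 .$$

Now take $\phi_j=P_J\phi_j^*/\|P_J\phi_j^*\|$. By (4.5), $\varrho^2\le Cn^{-\beta}\log n$. Its coefficient vector satisfies (4.6), with a larger constant, and $e(u,U(\phi))=0$. Apply Theorem 4.1, and put $\Gamma=U(\phi)$ in (2.2). □

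## 5. Discussion

Several of our ingredients have precedents.

- The product in (3.2) is an unnormalized form of the iteration of Oja (1982). Products over distinct observations were used to remove spectral bias by Kong and Valiant (2017), and Chen, Cheng and Fan (2021) showed that asymmetry can improve eigenvalue estimates.
- Exterior powers are a standard tool for random matrix products [Bougerol and Lacroix (1985)]. The tensor norm in (3.1) is that of Pisier (1996).
- Agrachev and Lerario (2012) studied systems of quadratic inequalities through the topology of their eigenspaces.
- The random approximation in Section A.2 is in the spirit of Maurey's sampling argument [see Barron (1993)].
- The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999). Aronow and Lopatto (2026) also match likelihoods on small components of a sparse graph. The reduction to ranks by Ramsey's theorem follows an idea of Moran, Snir and Manber (1985).

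The main new step is the combination of Lemmas 3.1–3.3. It recovers a nonconvex optimal value without estimating any eigenvector consistently.

Our results concern attainable correlations and optimal values, and give no rate for the transformations themselves. The constants grow with $M$, and we give no algorithm for the section value. The threshold $2/5$ is proved for unknown marginals and may be lower when they are known. The logarithmic factors have not been optimized.

## APPENDIX

### A.1. Proof of Lemma 3.3

Rescale so that $\sigma=1$. Constants in this proof depend only on $r$. For unit $x$ we have $(x'EHx)^2\le E(x'Hx)^2\le1$. Hence $\|\bar Q_w\|\le\|EH\|\le1$.

*Step 1: tensor moments.* Fix $g\in\Omega$. Put $S=I-\eta\bar Q_g$ and $Y=-\eta(Q_g-\bar Q_g)$. The factors of $Z_g$ are then $S+Y_t$, where the $Y_t$ are independent copies of $Y$. With $\tilde H=H+EH$ and $h=\sqrt n/\log n$, we have
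$$\pm Y\preceq\eta\tilde H,\qquad\|\tilde H\|\le2h,\qquad\|E(\tilde H\otimes\tilde H)\|\le4 .$$
If $\pm A_i\preceq H_i$ for $i=1,2$, then $\pm A_1\otimes A_2\preceq H_1\otimes H_2$, because
$$2(H_1\otimes H_2\pm A_1\otimes A_2)=(H_1+A_1)\otimes(H_2\pm A_2)+(H_1-A_1)\otimes(H_2\mp A_2).$$
By induction $\pm Y^{\otimes j}\preceq\eta^j\tilde H^{\otimes j}$, and so
$$\|EY^{\otimes j}\|\le4\eta^j(2h)^{j-2},\qquad j\ge2.\tag{A.1.1}$$

*Step 2: concentration of exterior powers.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S$. They lie in $[1-\eta,1+\eta]$. Fix $k\le r+1$, and let $\wedge^kA$ denote the restriction of $A^{\otimes k}$ to antisymmetric tensors. Then $\|\wedge^kS\|=\mu_1\cdots\mu_k=:m_k$. For real unit vectors $x,y$ and an interval $\mathcal I\subset\{1,\dots,n\}$, define the random polynomial
$$\xi(z)=x'\prod_{t\in\mathcal I}\frac{\wedge^k(S+zY_t)}{m_k}\ y,$$
with the factors ordered as in (3.2).

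Let $p$ be an even integer in $[\log n,2\log n]$, and let $z$ be complex with $|z|=\varrho:=(\log n)^{1/3}$. The quantity $|\xi(z)|^p=\xi(z)^{p/2}\xi(\bar z)^{p/2}$ is a matrix coefficient of a product of independent $p$-fold tensor products, one for each $t$. Since $S+zY=S(I+zS^{-1}Y)$, the expectation of each of these has norm at most
$$\Big\|E\bigotimes_{i=1}^{kp}(I+z_iS^{-1}Y)\Big\|\le1+\sum_{j\ge2}\binom{kp}{j}(2\varrho)^j\|EY^{\otimes j}\|\le1+16(kp\varrho\eta)^2,$$
where $z_i\in\{z,\bar z\}$. Here we used $EY=0$, (A.1.1) and $4kp\varrho\eta h\le1$. Consequently,
$$(E|\xi(z)|^p)^{1/p}\le\exp(16k^2p\varrho^2n\eta^2)\le2 .$$
By Cauchy's formula,
$$\xi(1)-\xi(0)=\frac1{2\pi i}\oint_{|z|=\varrho}\frac{\xi(z)}{z(z-1)}\,dz .$$
The inequalities of Minkowski and Markov now give
$$\operatorname{Prob}\{|\xi(1)-\xi(0)|>1/2\}\le\{4/(\varrho-1)\}^{\log n}.\tag{A.1.2}$$
This is $O(n^{-c})$ for every $c$.

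*Step 3: uniformity in $w$.* Put $b_n=n^{2r+2}$ and $\varepsilon=n^{-4r-6}$. Apply (A.1.2) to every $g$ in an $\varepsilon$-net of $\Omega$ for the $\ell^1$ distance, every $k\le r+1$, every interval $\mathcal I$, and all $x,y$ in the orthonormal basis formed by wedge products of eigenvectors of $S$. These are polynomially many events. Assume that none occurs.

At each net point, every normalized partial product then has norm at most $1+D^k/2\le b_n$. Also, if $x_g$ is the wedge product of the first $k$ eigenvectors of $\bar Q_g$, then $x_g'(\wedge^kZ_g)x_g\ge m_k^n/2$.

Let $|w-g|_1\le\varepsilon$. Replacing $g$ by $w$ changes each normalized factor by at most $C\varepsilon$ in norm. Expanding the product in these changes gives
$$m_k^{-n}\|\wedge^kZ_w-\wedge^kZ_g\|\le\sum_{j\ge1}\binom nj(C\varepsilon)^jb_n^{j+1}=O(1/n).$$
Let $s_1\ge s_2\ge\cdots$ be the singular values of $Z_w$. We conclude that
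$$\frac14\le\frac{x_g'(\wedge^kZ_w)x_g}{m_k^n}\le\frac{s_1\cdots s_k}{m_k^n}\le2b_n,\qquad k\le r+1.\tag{A.1.3}$$

*Step 4: matching.* Taking ratios in (A.1.3) gives $(8b_n)^{-1}\le s_k/\mu_k^n\le8b_n$. Since $\lambda_k(\hat Q_w)=(1-s_k^{1/n})/\eta$ and $\|\bar Q_w-\bar Q_g\|\le\varepsilon$,
$$|\lambda_k(\hat Q_w)-\lambda_k(\bar Q_w)|\le(2r+2+o(1))\frac{\log n}{n\eta}\le\delta .$$
This is condition (a).

Suppose now that both matrices have a $k$th gap of at least $2\delta$. Since $s_k^{1/n}\le2$, we have $s_{k+1}/s_k\le(1-\eta\delta)^n\le1/(nb_n)$. The leading left singular vector of $\wedge^kZ_w$ is the wedge product $\hat x$ of the first $k$ eigenvectors of $\hat Q_w$. The second singular value of $\wedge^kZ_w$ is $s_1\cdots s_{k-1}s_{k+1}$. Hence (A.1.3) implies
$$\tfrac14\le2b_n\{|x_g'\hat x|+1/(nb_n)\},\qquad\text{so that}\qquad|x_g'\hat x|\ge1/(9b_n).$$

Let $x_w$ be the corresponding wedge product for $\bar Q_w$. By Davis and Kahan (1970), a perturbation of norm $\varepsilon=o(\delta)$ rotates an eigenspace with gap $2\delta$ through angles $O(\varepsilon/\delta)$. Thus $|x_w\mp x_g|=o(1/b_n)$ for one choice of sign, and $x_w'\hat x\ne0$. This inner product is the determinant of the projection in condition (b). □

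### A.2. Proof of Theorem 2.1(ii)

The classes $\Phi_{s,R}$ decrease in $s$, so we may assume $s\le2/5$. Put
$$\varepsilon=2^{-J},\qquad h=\varepsilon^{2/(2-s)},\qquad\tau=h^s .$$
Then $\varepsilon^2h^{2s-2}=\tau$ and $\varepsilon^{2s}\le\tau\le Cn^{-\alpha}\log n$.

The set $\mathbf U_{s,R}(F)$ has a nonrandom $1/n$-net of polynomial size, and $\hat d_N$ is 1-Lipschitz. It therefore suffices to bound $\hat d_N(U(\phi))$ with overwhelming probability for each fixed $\phi\in\Phi_{s,R}$, uniformly in $\phi$. Inner products below are in $\mathbf L^2(F)$.

We first note that, for every $i$,
$$\int_A|\phi_i|\,dF\le C\varepsilon^{1/2+s}\qquad\text{whenever }F(A)\le2\varepsilon.\tag{A.2.1}$$
To see this, apply (4.5) to the ordinary dyadic partitions. The $l$th increment of $\phi_i$ is bounded by $C2^{l(1/2-s)}$. Thus $\phi_i$ is the sum of a function bounded by $C\varepsilon^{s-1/2}$ and a function of norm at most $C\varepsilon^s$, which gives (A.2.1).

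Fix $j$ and write $f=\phi_j$. There is an absolutely continuous $g$, with derivative $\dot g$, such that $\|f-g\|+h\|\dot g\|\le C\omega(f,h)$ [DeVore and Lorentz (1993), Chapter 6, Theorem 2.4]. Hence $\|f-g\|\le C\tau$ and $\varepsilon^2\|\dot g\|^2\le C\tau$.

Condition on the level-$J$ cuts of coordinate $j$ only, and suppose that they satisfy (4.1). The observations interior to the cells, listed by sample index, are independent and uniform in their cells. Each cell contains at least $(\log n)^2-2$ of them. Let $T_I$ be the first one in cell $I$, and write $E_T$ for expectation over the $T_I$. Define
$$\xi_j=\sum_I|I|\,\dot g(T_I)\,(1-P_J)1_{I\cap(T_I,1]},\qquad S_j=\varepsilon^3\sum_I\dot g(T_I)^2 .$$
Then $\xi_j$ is a level-$(J+1)$ step function with integral zero, and $|\xi_j|\le|I||\dot g(T_I)|$ on $I$. Moreover,
$$E_T\xi_j=g-P_Jg,\qquad\|\xi_j\|^2\le8S_j,\qquad E_TS_j\le2\varepsilon^2\|\dot g\|^2\le C\tau .$$

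Put $\psi_j=P_Jf+\xi_j$ and $e_j=\psi_j-f$. Since $E_Te_j=(1-P_J)(g-f)$, we have $|E_T\langle\phi_i,e_j\rangle|\le C\tau$ for every $i$. Independence across cells and (A.2.1) give
$$\operatorname{Var}_T\langle\phi_i,e_j\rangle\le C\varepsilon^{2s}E_TS_j\le C\tau^2 .$$
By Markov's inequality, with probability at least $1/2$,
$$S_j\le C\tau\qquad\text{and}\qquad\max_i|\langle\phi_i,e_j\rangle|\le C\tau.\tag{A.2.2}$$
Repeat the construction with the second observation in each cell, then with the third, and so on. This gives at least $(\log n)^2-2$ independent attempts, so one of them satisfies (A.2.2) with overwhelming probability. By a union bound we can choose a successful attempt for every $j$.

For these choices, $\|e_j\|^2\le C\tau$ by (4.5) and (A.2.2). Therefore
$$|\langle\psi_i,\psi_j\rangle-\langle\phi_i,\phi_j\rangle|\le|\langle\phi_i,e_j\rangle|+|\langle e_i,\phi_j\rangle|+\|e_i\|\|e_j\|\le C\tau,$$
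and each $\psi_j$ has mean zero.

A level-$J$ cell contains at most $3(\log n)^2$ cells of level $J+1$. Representing $\xi_j$ at level $J+1$ therefore adds at most $C(\log n)^3\varepsilon^{-1/2}S_j$ to $|u|^2$. Together with (4.6), this yields a vector $u$ with $u_0=1$ and
$$e(u,U(\phi))\le C\tau,\qquad\kappa|u|^2\le C(\log n)^4(n^{-\beta}+\tau).$$
Since $\beta\ge\alpha$, Theorem 4.1 completes the proof. □

### A.3. Proof of the lower bound in Theorem 2.2

Here and in Section A.4, the variables $X_3,\dots,X_M$ are independent uniforms, independent of $(X_1,X_2)$.

Let $f(v)=\sqrt3(2v-1)$. Under the density $1+\rho f(x_1)f(x_2)$, the largest attainable $U_{12}$ is $\rho$. It is attained by taking every $\phi_j=f$, which satisfies (1.2). The densities with $\rho=1/12$ and $\rho=1/12+N^{-1/2}$ have chi-squared divergence $O(1/N)$. The two-point argument therefore gives a lower bound of order $N^{-1/2}$. This settles $s\ge2/5$, and we now assume $s<2/5$.

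*Step 1: two laws for a perturbation.* Fix an integer $q\ge2$, on which constants may depend. Let $\mathcal G$ be the set of step functions on $[0,1]$ with rational breakpoints, integral zero and absolute value at most $1/4$. Let $\mathcal S(g)$ be the vector of the integrals
$$\int_{0<v_1<\dots<v_k<1}\ \prod_{i\in A}g(v_i)\,dv,\qquad k<q,\quad\emptyset\ne A\subset\{1,\dots,k\}.\tag{A.3.1}$$

Let $w_K\in\mathcal G$ be the square wave with $K$ periods and values $\pm1/4$. Its integral over any interval is at most $1/K$ in absolute value. In (A.3.1), integrate first over the variables indexed by $A$. A maximal run of $j$ consecutive such variables, lying between $v$ and $y$, contributes $(\int_v^yg)^j/j!$. Thus (A.3.1) is bounded by $K^{-|A|}$ for $g=\pm w_K$. Entries with odd $|A|$ change sign with $g$, so
$$\mathcal S(w_K)+\mathcal S(-w_K)=O(K^{-2}).$$

Choose $g_1,\dots,g_p\in\mathcal G$, depending only on $q$, such that the $\mathcal S(g_i)$ form a basis of the span of $\mathcal S(\mathcal G)$. Then
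$$\tfrac14\{\mathcal S(w_K)+\mathcal S(-w_K)\}=\sum_ic_i\mathcal S(g_i),\qquad\sum_i|c_i|\le CK^{-2}.$$
Let $\pi_0$ put mass $c_i^+$ on $g_i$. Let $\pi_1$ put mass $c_i^-$ on $g_i$, and mass $1/4$ on each of $\pm w_K$. Both put their remaining mass on the zero function. For large $K$ these are probability laws, and $\mathcal S$ has the same mean under both.

*Step 2: two priors on copulas.* Put
$$m=2\lceil N^{1+2/(q-1)}\rceil,\qquad K=\lceil m^{s/(2-s)}\log N\rceil,\qquad\delta=(mK)^{-s}.$$
Then $K^{-2}\log N=o(\delta)$ and $\delta\ge m^{-\alpha}/(C\log N)$. Divide $[0,1]$ into $m$ equal cells. Under prior $i$, form $g$ by drawing independently from $\pi_i$ in each cell and rescaling the argument. With $b(v)=\operatorname{sign}(v-1/2)$, give $(V,Y)$ the density
$$1+\{b(v)/4+g(v)\}\,b(y).$$
Its marginals are uniform, and its maximal correlation is $(1/16+\|g\|^2)^{1/2}$. Under prior 0, $E\|g\|^2\le CK^{-2}$. Hence, with probability tending to one, all attainable correlations are at most $1/4+o(\delta)$.

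Under prior 1, with probability tending to one, at least a quarter of the cells carry $\pm w_K$. Let $\tilde g$ equal $g$ on these cells and zero elsewhere, so that $\|\tilde g\|^2\ge1/64$. Since $\tilde g$ has at most $2mK$ jumps,
$$\omega(\tilde g,h)^2\le\tfrac14\min(1,2mKh)\le(mKh)^{2s}.$$
Also $\omega(b,h)\le2h^s$. Thus $\phi_1=(b+\delta\tilde g)/\|b+\delta\tilde g\|$ and $\phi_2=b$ satisfy (1.2). Their correlation is
$$\frac{1/4+\delta\|\tilde g\|^2}{(1+\delta^2\|\tilde g\|^2)^{1/2}}\ge\frac14+\frac\delta{100}.$$

*Step 3: ranks do not separate the priors.* Record the cells and ranks of the observations $V^{(t)}$, and the signs $z_t=b(Y^{(t)})$. Under prior $i$, the probability of a given record is $(2m)^{-N}$ times a product over cells. A cell containing $k$ observations, with signs $z_1,\dots,z_k$ in rank order, contributes
$$E_{\pi_i}\int_{0<v_1<\dots<v_k<1}\ \prod_{t=1}^k[1+\{a+g(v_t)\}z_t]\,dv,$$
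where $a=\pm1/4$ is determined by the cell. By Step 1, this does not depend on $i$ when $k<q$. The probability that some cell contains $q$ or more observations is at most $N^qm^{1-q}\le1/N$. The two laws of the record are therefore within $1/N$ in total variation.

*Step 4: reduction to ranks.* Fix an estimate $\hat{\mathbf U}$. Let $\mathcal B$ be the event that it contains a matrix with $\Gamma_{12}>1/4+\delta/200$. Choose a multiple $T\ge N^3$ of $m$ such that every possible $g$ is constant on the intervals of the grid of mesh $1/T$. For integers $x_1<\dots<x_T$, set
$$X_1=x_{\lceil TV\rceil}+(TV-\lfloor TV\rfloor),\qquad X_2=Y .$$
Off a null set, $X_1$ is a strictly increasing function of $V$, and its distribution is continuous. Neither $\mathbf U(F)$ nor $\mathbf U_{s,R}(F)$ depends on the $x_i$. Given the integer parts of the $X_1^{(t)}$ and the signs $z_t$, the sample has a law that does not depend on $g$.

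Color each $N$-element set of positive integers as follows. For every assignment of its ordered elements to the observations as integer parts, and every sign pattern, list the conditional probability of $\mathcal B$, rounded to a multiple of $1/N$. There are finitely many colors. By Ramsey's theorem, some infinite set has all its $N$-element subsets of one color. Choose the $x_i$ from that set.

The observed integer parts are distinct except with probability $1/N$. When they are distinct, the conditional probability of $\mathcal B$ is within $1/N$ of a fixed function of the ranks and signs. By Step 3, the probabilities of $\mathcal B$ under the two priors differ by $O(1/N)$.

By Step 2, apart from events of vanishing probability, a loss below $\delta/400$ forces $\mathcal B$ under prior 1 and excludes it under prior 0. Under one of the priors, therefore, the loss is at least $\delta/400$ with probability at least $1/2-o(1)$. Since $q$ is arbitrary, the minimax risk is at least $N^{-\alpha-o(1)}$. □

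### A.4. Proof of Theorem 2.4

In example (ii), label the variables so that $X_1$ and $X_2$ are in different groups. Let $\lambda$ be their maximal correlation. In the three examples, $\theta(F)$ equals $1-\lambda^2$, $2k-2\lambda$ and $M-k-\lambda$, respectively, and transformations attaining $\lambda$ are optimal. We shall have $\lambda=1/12+o(1)$, so that $\mathbf U(F)\subset\mathbf C_{1/2}$. It suffices to give a lower bound for estimating $\lambda$. The two-point argument of Section A.3 covers $s\ge1/4$.

Let $s<1/4$ and fix $q\ge2$. Choose a monic polynomial $P$ of degree $q$ with distinct real roots, all of absolute value less than $1/(32q)$. Choose $\gamma>0$ so small that $P-\gamma$ has the same property. Let $t=(t_1,\dots,t_q)$ list the roots of $P$ under prior 0, and those of $P-\gamma$ under prior 1. Every symmetric polynomial of degree less than $q$ takes the same value on the two lists.

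Put $m=\lceil4qN^{1+2/(q-1)}\rceil$ and $\delta=m^{-s}/\log N$. On the $a$th of $m$ equal cells of $[0,1]$, define
$$g_l(v)=z_{a,l}\{\cos(2\pi mv)-\cos(4\pi mv)\},\qquad l=1,\dots,q,$$
where the $z_{a,l}$ are independent fair signs. Each $g_l$ has norm one and is orthogonal to 1 and to $f(v)=\sqrt3(2v-1)$. It vanishes at the cell boundaries, and is Hölder of order $s$ with constant $Cm^s$. The Gram matrix $\Sigma$ of the $g_l$ tends to $I$ in probability.

Give $(X_1,X_2)$ the density
$$p(v,y)=1+\frac{f(v)f(y)}{12}+\delta\sum_l\{f(v)g_l(y)+g_l(v)f(y)\}+\sum_lt_lg_l(v)g_l(y).$$
It has uniform marginals and lies between $1/2$ and $3/2$.

The maximal correlation $\lambda$ is the norm of the symmetric operator with kernel $p-1$. With prior probability tending to one, this operator has a simple eigenvalue $1/12+o(1)$, and its other eigenvalues are at most $1/32$ in absolute value. Write the leading eigenfunction as $f+\sum_la_lg_l$. The eigenvalue equation gives
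$$a=\delta\{\lambda I-\operatorname{diag}(t)\Sigma\}^{-1}\mathbf 1,\qquad\lambda=\frac1{12}+\delta\mathbf 1'\Sigma a=\frac1{12}+\delta^2\Big\{\sum_l\frac1{1/12-t_l}+o_P(1)\Big\}.$$
The eigenfunction has Hölder constant at most $2\sqrt3+o(1)$ and norm at least one, so its standardization satisfies (1.2). The last sum is the value at $1/12$ of $P'/P$ under prior 0, and of $P'/(P-\gamma)$ under prior 1. These values differ. The priors therefore separate $\lambda$ by a constant multiple of $\delta^2$, with probability tending to one.

Regard each observation as an edge joining the cells of its first two coordinates, with loops allowed. The prior average of the likelihood factors over the connected components of this graph. The factor for a component with fewer than $q$ edges is a polynomial in $t$ of degree less than $q$. It is symmetric, because the $q$ sign sequences are exchangeable. Hence the two mixture densities agree unless some component has at least $q$ edges.

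Such a component contains $q$ distinct edges, ordered so that each one after the first meets an earlier one. Since the marginals are uniform, this has probability at most $N^q(4q/m)^{q-1}\le1/N$. The mixtures are thus within $1/N$ in total variation.

Conditioning each prior on the event, of probability tending to one, on which the smoothness and separation statements hold changes this distance by $o(1)$. Every estimate therefore has expected absolute error at least a constant multiple of $\delta^2$ at some $F$ of the required kind. Take $q$ large. □

## REFERENCES

AGRACHEV, A. and LERARIO, A. (2012). Systems of quadratic inequalities. *Proc. London Math. Soc.* **105** 622–660.

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BARRON, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

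BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

BOUGEROL, P. and LACROIX, J. (1985). *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, Boston.

BREIMAN, L. and FRIEDMAN, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80** 580–619.

BURMAN, P. (1991). Rates of convergence for the estimates of the optimal transformations of variables. *Ann. Statist.* **19** 702–723.

CHEN, Y., CHENG, C. and FAN, J. (2021). Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.* **49** 435–458.

CHRISTENSEN, T. M. (2017). Nonparametric stochastic discount factor decomposition. *Econometrica* **85** 1501–1536.

DAVIS, C. and KAHAN, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7** 1–46.

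DETTE, H. and HAN, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

DEVORE, R. A. and LORENTZ, G. G. (1993). *Constructive Approximation*. Springer, Berlin.

FAN, K. (1972). A minimax inequality and applications. In *Inequalities III* (O. Shisha, ed.) 103–113. Academic, New York.

FEIZI, S. and TSE, D. (2017). Maximally correlated principal component analysis. arXiv:1702.05471.

FUKUMIZU, K., BACH, F. R. and GRETTON, A. (2007). Statistical consistency of kernel canonical correlation analysis. *J. Mach. Learn. Res.* **8** 361–383.

KONG, W. and VALIANT, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45** 2218–2247.

KOYAK, R. (1990). Consistency for ACE-type methods. *Ann. Statist.* **18** 742–757.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

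MORAN, S., SNIR, M. and MANBER, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. Assoc. Comput. Mach.* **32** 938–949.

OJA, E. (1982). A simplified neuron model as a principal component analyzer. *J. Math. Biol.* **15** 267–273.

PISIER, G. (1996). The operator Hilbert space $OH$, complex interpolation and tensor norms. *Mem. Amer. Math. Soc.* **122** (585).
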